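# The Spectral Error of Products of Sparsified Kernel Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic solver for kernel regression can replace the kernel matrix by independent sparse copies with about $d$ entries per row. Its analysis then leads to the error of a product of such copies. We determine this error in spectral norm, for positive semidefinite $n\times n$ matrices with diagonal at most $1/n$ and independently sampled entries.

For a fixed number $k\ge2$ of factors and $2\le d=o(n)$, we find the worst-case error up to a factor $1+o(1)$. Without trimming, it is of order $d^{-1/2}$ exactly when $d\gtrsim(\log n/\log\log n)^{2/(k+1)}$, whereas a single factor needs $d\gtrsim\log n$. For constant $d\ge2$ and $k=o(\log n)$, the worst-case error is bounded exactly when $k\ge 2\log_d\log n-2\log^*n-O(1)$. Finally, for two factors and $d\le n/8$, no sampling rule chosen independently of the kernel has worst-case mean squared error $o(1/d)$.

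## 1 Introduction

Kernel ridge regression fits responses $y\in\mathbb R^n$ by solving

$$\min_{u\in\mathbb R^n}\ \|y-Ku\|_2^2+\lambda\langle u,Ku\rangle,$$

where $K$ is the kernel matrix. The gradient involves $K^2$ and is expensive to evaluate. Hakim Javadi and Deshpande [HD14] therefore propose the iteration

$$u_{t+1}=u_t-\gamma K_1\big((K_2+\lambda I)u_t-y\big).\tag{1}$$

Here $K_1,K_2$ are independent sparsifications of $K$ with about $d$ entries per row, drawn afresh at each step. They control $K_1K_2-K^2$ one factor at a time and state a bound of order $d^{-1/2}$ on its mean squared spectral norm. They also suggest, heuristically, that studying the product random graph directly should gain a further factor $d^{-1/2}$. We determine how much can be gained, and we treat longer products as well.

A single sparse factor is well understood. For $d\ll\log n$ its error is governed by the largest degree [KS03, BBK19], and the transition at $d\asymp\log n$ is known precisely [ADK21]. Trimming large degrees restores the rate $d^{-1/2}$ [FO05, KMO10, LLV17].

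Less is known about products. General inequalities [HNTW22] start from the norms of the individual factors. Path expansions for powers of one sparse graph [BLM18, ABRS20] allow polylogarithmic losses, which are as large as the effects studied here. The closest results are those of [GLMP23] and [FR24]. They show, up to constants and then asymptotically, that the $k$th power of a graph of constant average degree has maximum degree $\log n/\log^{(k+1)}n$, where $\log^{(j)}$ is the $j$-fold logarithm. That quantity corresponds to the largest row of a product. We show that the spectral norm is much larger than the norm of any row, and that it comes from the middle of the product.

## 2 Model and main results

Call $K$ a *bounded kernel* if it is positive semidefinite and $K_{ii}\le1/n$ for all $i$. Then $|K_{ij}|\le1/n$ and $\|K\|\le1$, where $\|\cdot\|$ is the spectral norm. The basic example is the rank-one kernel $J=\mathbf 1\mathbf 1^{\mathsf T}/n$.

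Let $A_1,\dots,A_k$ be $n\times n$ matrices whose entries are all independent Bernoulli variables with mean $p=d/n$. With $\circ$ denoting the entrywise product, set

$$K_t=p^{-1}K\circ A_t,\qquad \Delta_k=\|K_1K_2\cdots K_k-K^k\|.$$

Write $L=\log n$ and define

$$\theta_0=L,\qquad \theta_{j+1}=\log\Big(1+\frac{\theta_j}{d}\Big),\qquad h_k=\frac{L}{2d^k\sqrt{\theta_{\lfloor k/2\rfloor}\,\theta_{\lceil k/2\rceil}}}.\tag{2}$$

Kernels are deterministic and may depend on $n$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

**Theorem 1.** *Fix $k\ge2$ and let $2\le d=o(n)$. For every bounded kernel, w.h.p.*

$$\Delta_k\le(1+o(1))\max\{d^{-1/2},h_k\}.$$

*For $K=J$ this holds with equality. For every bounded kernel with $\|K\|\ge\sigma$, where $\sigma>0$ is fixed, w.h.p. $\Delta_k\ge(\sigma^2/3)^k\max\{d^{-1/2},h_k\}$.*

**Theorem 2.** *Fix $d\ge2$ and let $2\le k=o(\log n)$. For every bounded kernel, w.h.p. $\Delta_k\le(1+o(1))h_k+36$. For $K=J$, w.h.p. $\Delta_k\ge(1-o(1))h_k-o(1)$.*

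The term $h_k$ comes from rare vertices. The term $d^{-1/2}$ for two factors persists under trimming, regular sampling patterns and correlation between the factors.

**Theorem 3.** *Let $n$ be even and $1\le d\le n/8$. Let $S_1,S_2$ be random real $n\times n$ matrices, with any joint law not depending on $K$, such that $S_1$ has at most $nd$ nonzero entries in expectation. There are a bounded kernel $K$ of rank one and a deterministic unit vector $v$ such that*

$$\mathbb E\,\big\|\big((K\circ S_1)(K\circ S_2)-K^2\big)v\big\|_2^2\ge\frac1{768\,d}.$$

**Remark 2.1.** The gain suggested in [HD14] is thus available for the squared error, once $d$ passes the threshold found in Section 3. No further gain is possible. The vector in Theorem 3 is the gradient noise of (1) at $u=v$, $y=\lambda v$, so this limit also applies to variance bounds that avoid spectral norms.

**Remark 2.2.** For $K=J$ and constant $d$, Theorem 1 gives $\Delta_2\to\infty$. Hence the spectral estimate in Appendix A of [HD14] fails for the untrimmed matrices of their Lemma 4.3, read with independent entries. The single-factor bound quoted there requires trimming.

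The proofs view the product as a sum over paths in a layered graph. A vertex that reaches $a$ vertices in $j$ steps has probability roughly $e^{-\theta_ja}$. The best vertex of layer $j$ therefore joins $a$ inputs to $b$ outputs with $\theta_ja+\theta_{k-j}b\approx L$, and it contributes $d^{-k}\sqrt{ab}$ to the norm. Optimizing gives $h_k$. The main work is to prove that no combination of vertices does better.

## 3 Examples

We first record some bounds on (2). Since $x/(1+x)\le\log(1+x)\le x$, we have $d/\theta_j\le1/\theta_{j+1}\le d/\theta_j+1$. Hence

$$d^i/\theta_j\le1/\theta_{j+i}\le d^i(1/\theta_j+1).\tag{3}$$

If $d\le L^{3/4}$ and $n$ is large, then $1\le\theta_1\le\log L$. So for $j\ge1$ and $k\ge2$,

$$\tfrac12\le d^{j-1}\theta_j\le\log L,\qquad \frac{L}{2\log L}\le d^{k/2+1}h_k\le L.\tag{4}$$

If $d>L^{3/4}$, then $1/\theta_1\le d/L+1$ gives $h_k\le(d+2L)d^{-k/2-1}=o(d^{-1/2})$.

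**Constant degree.** Fix $d\ge2$ and $k\ge2$. Then $\theta_j\sim\log^{(j+1)}n$, and Theorem 1 gives, w.h.p.,

$$\|A_1\cdots A_k\|\sim\frac{\log n}{2\sqrt{\log^{(\lfloor k/2\rfloor+1)}n\,\cdot\,\log^{(\lceil k/2\rceil+1)}n}}.$$

This is $\log n/(2\log\log n)$ for two factors and $\log n/(2\log\log\log n)$ for four. It is $o(\log n)$ for every fixed $k$, while the product of the individual norms has order $(\log n/\log\log n)^{k/2}$.

**When trimming is needed.** Fix $k\ge2$ and put

$$d_k=\Big(\frac{k+1}{2(k-1)}\cdot\frac{\log n}{\log\log n}\Big)^{2/(k+1)}.$$

If $d=L^{2/(k+1)+o(1)}$, then $\theta_j\sim\frac{k-1}{k+1}d^{1-j}\log L$ for fixed $j\ge1$. Hence $h_k\sqrt d\sim(d_k/d)^{(k+1)/2}$. The bounds above cover all other $d$.

For $K=J$ it follows that $\Delta_k\sim d^{-1/2}$ if and only if $d\ge(1-o(1))d_k$. For any bounded kernel with norm bounded below, $\Delta_k=O(d^{-1/2})$ if and only if $d=\Omega(d_k)$. This includes a Gaussian kernel matrix divided by $n$, with fixed bandwidth and data of bounded diameter.

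**Long products.** Fix $d\ge2$. Let $\log^*n$ be the least $j$ with $\log^{(j)}n\le1$. Put $\ell_j=\log^{(j+1)}n$ and $c=\log(2d)$, and let $m$ be the first index with $\ell_m<2c+2$. Then $\log^*n-O(1)\le m\le\log^*n$.

For $x\ge2$ we have $\log x-\log d\le\log(1+x/d)\le\log x$. Induction gives $\ell_j-c\le\theta_j\le\ell_j$ for $j\le m$, and so $\log(1+2/d)\le\theta_m\le2c+2$. By (3),

$$h_k\asymp d^{-k/2-\log^*n}\log n\qquad\text{for }k\ge2\log^*n,$$

with constants depending on $d$. For smaller $k$, (4) gives $h_k\to\infty$. In the range of Theorem 2, the error for $K=J$ is therefore bounded exactly when

$$k\ge2\log_d\log n-2\log^*n-O(1).$$

## 4 Proofs of Theorems 1–3

We use three published results. The first is Theorem 2.1 of [LLV17], applied to a bipartite graph on $2n$ vertices.

**Proposition 4.1** (Le, Levina, Vershynin). *The following holds with probability at least $1-1/n$. Obtain $A'$ from $A_1$ by setting to zero any collection of at most $10n/d$ rows and columns. If the row and column sums of $A'$ are at most $d'$, then $\|A'-dJ\|\le C(\sqrt d+\sqrt{d'})$, where $C$ is universal.*

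**Proposition 4.2** (Schur [Sch11]). *(i) If $G$ is positive semidefinite with diagonal at most one, then $\|G\circ X\|\le\|X\|$ for all $X$. (ii) If $R$ has nonnegative entries and positive vectors $x,y$ satisfy $Ry\le cx$ and $R^{\mathsf T}x\le cy$, then $\|R\|\le c$.*

The bound in (i) is also the basis of the universal sparsifiers of [BDM+23].

**Proposition 4.3** (van den Berg, Kesten [BK85]). *In a finite graph with independent edges, the probability that increasing events $E_1,\dots,E_m$ are witnessed by pairwise disjoint sets of edges is at most $\prod_i\mathbb P(E_i)$.*

Let $\Gamma$ be the graph with layers $V_0,\dots,V_k$, each a copy of $[n]$, in which $A_t$ gives the edges between $V_{t-1}$ and $V_t$. Write $t(v)$ for the layer of $v$. A path is *monotone* if its layers increase throughout or decrease throughout. A *crossing* is a monotone path from $V_0$ to $V_k$.

Let $Z_j^\pm(v)$ be the number of vertices of $V_{t(v)\pm j}$ joined to $v$ by a monotone path. Call $v$ a *$\tau$-hub* if $Z_j^\pm(v)>\tau d^j$ for some $j\ge1$ and some sign. Let $N^{\rm hub}_{uw}$ count the crossings from $u$ to $w$ that contain a hub, and let $N^{\rm rest}_{uw}$ count the others.

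Put $\psi(s)=d(e^s-1)$ and let $\psi_j$ be its $j$-fold iterate. Note that $\psi(\theta_j)=\theta_{j-1}$. The *sparse range* is

$$2\le d\le L^{3/4},\qquad 2\le k\le(\log L)^2.$$

The next four lemmas are proved in the appendices.

**Lemma 4.4.** *Let $d\ge2$. For $s\ge0$ we have $\mathbb Ee^{sZ_j^\pm(v)}\le e^{\psi_j(s)}$. If also $d^{j-1}s\le1/8$, then $\psi_j(s)\le2d^js$. For $\tau\ge4$ we have $\mathbb P\{Z_j^\pm(v)>\tau d^j\}\le e^{-\tau d/16}$, so a given vertex is a $\tau$-hub with probability at most $ke^{-\tau d/16}$.*

**Lemma 4.5.** *In the sparse range, if $\tau\ge10^5k^2$, then w.h.p. $\|N^{\rm hub}\|\le(1+o(1))d^kh_k$.*

**Lemma 4.6.** *For fixed $d\ge2$, $k=o(L)$ and $\tau\ge1$, w.h.p. $\|N^{\rm rest}\|\le34d^k+8\sqrt{L\tau d^k}$.*

**Lemma 4.7.** *In the sparse range, w.h.p. $\Delta_k\ge(1-o(1))h_k$ for $K=J$. If moreover $k$ and $\sigma>0$ are fixed, then w.h.p. $\Delta_k\ge(\sigma^2/3)^kh_k$ for every bounded kernel with $\|K\|\ge\sigma$.*

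### Proof of Theorem 1

Take $\tau=10^5k^2d^{1/3}$. Let $\widetilde K_t$ be $K_t$ with the rows and columns of hubs set to zero. Then

$$K_1\cdots K_k=\widetilde K_1\cdots\widetilde K_k+X,\qquad |X_{uw}|\le d^{-k}N^{\rm hub}_{uw}.$$

W.h.p. $\|X\|\le(1+o(1))h_k$. For $d\le L^{3/4}$ this is Lemma 4.5. For larger $d$, Lemma 4.4 shows that w.h.p. there are no hubs.

Passing to subsequences, we may assume that $d$ is bounded or tends to infinity. If $d$ is bounded, then $\|\widetilde K_t\|\le\tau=O(1)$ and $h_k\to\infty$, and Lemma 4.7 completes the proof. Assume from now on that $d\to\infty$. All $O(\cdot)$ and $o(\cdot)$ estimates of random quantities hold in probability.

*Step 1: few vertices are affected by hubs.* Let $U$ consist of the hubs and the vertices joined to a hub by a monotone path. Lemma 4.4 gives $\mathbb EZ_j^\pm(v)^2=O(d^{2j})$ and bounds the hub probability by $e^{-2d}$. By Cauchy–Schwarz, $\mathbb E|U|=O(nd^ke^{-d})$, so w.h.p. $|U|\le ne^{-d/2}$. Since $\mathbb E\sum_v(\deg v+d)^4=O(nd^4)$, Cauchy–Schwarz also gives

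$$\sum_{v\in U}(\deg v+d)^2=o(n).\tag{5}$$

*Step 2: linearization.* Propositions 4.1 and 4.2(i), with $G=nK$, give $\|\widetilde K_t-K\|=O(\sqrt{\tau/d})=O(d^{-1/3})$. Therefore

$$\widetilde K_1\cdots\widetilde K_k-K^k=\sum_{t=1}^kK^{t-1}(\widetilde K_t-K)K^{k-t}+O(d^{-2/3}).$$

Row $i$ of $(\widetilde K_t-K_t)K$ vanishes unless $i\in U$, and its entries are at most $\deg(i)/(nd)$ in absolute value. By (5), this matrix has norm $o(1/d)$. The same holds for $K(\widetilde K_t-K_t)$. As $k\ge2$, we may replace $\widetilde K_t-K$ by $W_t=K_t-K$ in every term.

The entries of $W_t$ are independent and centered, with variance at most $1/(nd)$. Also $\|K^{1/2}e_i\|_2^2\le1/n$. Hence

$$\mathbb E\|K^{1/2}W_tK^{1/2}\|_F^2\le\frac1{nd},\qquad \mathbb E\|W_tK^{1/2}\|_F^2\le\frac1d,\qquad \mathbb E\|K^{1/2}W_t\|_F^2\le\frac1d.\tag{6}$$

The terms with $1<t<k$ are thus negligible. With $Y_1=W_1K^{k-1}$, $Y_2=K^{k-1}W_k$ and $Y=Y_1+Y_2$, we obtain

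$$\Delta_k=\|X+Y\|+o(d^{-1/2}).$$

*Step 3: the two parts separate.* The matrix $X$ is supported on rows and columns in $U$. Row $i$ of $W_1K$ has entries at most $(\deg i+d)/(nd)$ in absolute value, so by (5) the rows of $Y_1$ in $U$ form a matrix of norm $o(1/d)$. The rows of $Y_2$ in $U$ form a matrix of norm at most $\sqrt{|U|/n}\,\|K^{1/2}W_k\|=o(d^{-1/2})$. Columns are treated symmetrically. Up to these errors $X$ and $Y$ occupy disjoint rows and columns, and so

$$\Delta_k=\max\{\|X\|,\|Y\|\}+o(d^{-1/2}).\tag{7}$$

*Step 4: the norm of $Y$.* Each entry of $W_1K$ has the form $(nd)^{-1}\sum_jc_j((A_1)_{ij}-p)$ with $|c_j|\le1$. The sum has fourth moment at most $3d^2+d\le4d^2$. The rows are independent, so $\|W_1K\|_F^2$ has variance at most $4/(nd^2)$. Its mean is at most $1/d$. Thus $\|Y_1\|^2\le(1+o(1))/d$, and likewise for $Y_2$.

By (6), both $\|Y_1^{\mathsf T}Y_2\|$ and $\|Y_1Y_2^{\mathsf T}\|$ are $o(1/d)$. Comparing the two Gram matrices of $\binom{Y_1}{Y_2}$ gives

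$$\|Y\|^2\le\|Y_1^{\mathsf T}Y_1+Y_2^{\mathsf T}Y_2\|+2\|Y_1^{\mathsf T}Y_2\|\le\max_i\|Y_i\|^2+\|Y_1Y_2^{\mathsf T}\|+2\|Y_1^{\mathsf T}Y_2\|.$$

With (7), this proves the upper bound.

For the lower bound, let $v$ be a unit top eigenvector of $K$, with eigenvalue at least $\sigma$. Then $\sigma|v_j|\le\|Ke_j\|_2\le n^{-1/2}$, and

$$\mathbb E\|W_1v\|_2^2=\frac{1-p}p\sum_jv_j^2\|Ke_j\|_2^2\ge\frac{1-p}p\,\sigma^2\sum_jv_j^4\ge\frac{(1-p)\sigma^2}d.$$

The fourth moment bound shows that $\|W_1v\|_2^2$ has variance $O(1/(nd^2))$. By (6), $\|Y_2v\|_2=o(d^{-1/2})$. Hence $\|Y\|\ge(1-o(1))\sigma^kd^{-1/2}$, with $\sigma=1$ for $J$.

By (7), this gives the lower bounds in terms of $d^{-1/2}$. Lemma 4.7 gives those in terms of $h_k$ when $d\le L^{3/4}$, and otherwise $h_k=o(d^{-1/2})$. ∎

### Proof of Theorem 2

For any $\tau$ we have $\Delta_k\le1+d^{-k}(\|N^{\rm hub}\|+\|N^{\rm rest}\|)$.

If $k\le(\log L)^2$, take $\tau=10^5k^2$. By (4), $\sqrt{L\tau d^{-k}}=o(h_k)$. Lemmas 4.5–4.7 give both claims.

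If $k>(\log L)^2$, take $\tau=32L$. W.h.p. there are no hubs, and Lemma 4.6 gives $\Delta_k\le35+o(1)$. The lower bound is trivial because $h_k\to0$. ∎

### Proof of Theorem 3

Put $m=n/2$. Choose a set $P$ of $m$ rows of $S_1$, each with at most $2d$ nonzero entries in expectation. Independently of $S_1,S_2$, draw $q$ uniformly from $[0,1]$ and form $Q\supseteq P$ by adding each other index independently with probability $q$. Take $K=\mathbf 1_Q\mathbf 1_Q^{\mathsf T}/n$ and $v=\mathbf 1_P/\sqrt m$. For $i\in P$,

$$(K^2\mathbf 1_P)_i=\frac{|Q|}{2n},\qquad \big((K\circ S_1)(K\circ S_2)\mathbf 1_P\big)_i=\frac1{n^2}\sum_j(S_1)_{ij}\mathbf 1_Q(j)(S_2\mathbf 1_P)_j.$$

Given $S_1,S_2$, the second expression depends on $Q$ only through the $s_i$ indices $j\notin P$ with $(S_1)_{ij}\ne0$. After these are observed, $q$ has a Beta$(a,b)$ law, where $a+b=s_i+2$ and $a$ is uniform on $\{1,\dots,s_i+1\}$. By the beta-binomial variance formula, the expected conditional variance of $|Q|$ is

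$$\mathbb E\,\frac{(m-s_i)(m+2)\,ab}{(s_i+2)^2(s_i+3)}=\frac{(m-s_i)(m+2)}{6(s_i+2)}.$$

This is convex and decreasing in $s_i$, and $\mathbb Es_i\le2d$. Its mean is therefore at least $n^2/(192d)$. Multiplying by $1/(4n^2)$ and averaging over $i\in P$ proves the bound on average over $Q$, and hence for some $Q$. ∎

## 5 Future work

Two questions are not settled by these proofs.

**Symmetric sampling** Theorems 1 and 2 sample the entries $(i,j)$ and $(j,i)$ independently. We expect the same formulas when the two are sampled together.

**The limit for long products** Theorem 2 leaves an additive constant undetermined. Past the transition, the product for $K=J$ should be close to a rank-one matrix built from branching process limits. This would give $\Delta_k\to2/(\sqrt{4d-3}-1)$.

## References

[ABRS20] E. Abbe, E. Boix-Adserà, P. Ralli and C. Sandon. Graph powering and spectral robustness. *SIAM J. Math. Data Sci.*, 2020.

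[ADK21] J. Alt, R. Ducatez and A. Knowles. Extremal eigenvalues of critical Erdős–Rényi graphs. *Ann. Probab.*, 2021.

[BBK19] F. Benaych-Georges, C. Bordenave and A. Knowles. Largest eigenvalues of sparse inhomogeneous Erdős–Rényi graphs. *Ann. Probab.*, 2019.

[BDM+23] R. Bhattacharjee, G. Dexter, C. Musco, A. Ray, S. Sachdeva and D. Woodruff. Universal matrix sparsifiers and fast deterministic algorithms for linear algebra. arXiv:2305.05826.

[BK85] J. van den Berg and H. Kesten. Inequalities with applications to percolation and reliability. *J. Appl. Probab.*, 1985.

[BLM18] C. Bordenave, M. Lelarge and L. Massoulié. Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. *Ann. Probab.*, 2018.

[FO05] U. Feige and E. Ofek. Spectral techniques applied to sparse random graphs. *Random Structures Algorithms*, 2005.

[FR24] A. Frieze and A. Raut. The maximum degree of the $r$th power of a sparse random graph. arXiv:2404.06410.

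[GLMP23] K. Garapaty, D. Lokshtanov, H. Maji and A. Pothen. The chromatic number of squares of random graphs. *J. Comb.*, 2023.

[Haa79] U. Haagerup. An example of a non nuclear C\*-algebra, which has the metric approximation property. *Invent. Math.*, 1979.

[HD14] H. Hakim Javadi and Y. Deshpande. An efficient algorithm for low-rank kernel regression. CS 229T project report, 2014.

[HNTW22] D. Huang, J. Niles-Weed, J. Tropp and R. Ward. Matrix concentration for products. *Found. Comput. Math.*, 2022.

[KMO10] R. Keshavan, A. Montanari and S. Oh. Matrix completion from a few entries. *IEEE Trans. Inform. Theory*, 2010.

[KS03] M. Krivelevich and B. Sudakov. The largest eigenvalue of sparse random graphs. *Combin. Probab. Comput.*, 2003.

[LLV17] C. Le, E. Levina and R. Vershynin. Concentration and regularization of random graphs. *Random Structures Algorithms*, 2017.

[Sch11] I. Schur. Bemerkungen zur Theorie der beschränkten Bilinearformen mit unendlich vielen Veränderlichen. *J. Reine Angew. Math.*, 1911.

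## A Proof of Lemma 4.4

Let $F\ge0$ be a fixed function on one layer. For $x$ in a given adjacent layer, let $F'(x)$ be the maximum of $F$ over the neighbours of $x$, or zero if there are none. These variables are independent, and $e^{F'(x)}\le1+\sum_{z\sim x}(e^{F(z)}-1)$. Summing over any fixed set of vertices $x$ of that layer,

$$\mathbb E\exp\Big(\sum_xF'(x)\Big)\le\exp\Big(\sum_z\psi(F(z))\Big).\tag{8}$$

Applying (8) conditionally, from generation $j$ back to generation one, proves the first claim.

Next, $\psi(s)\le dse^s$. If $d^{j-1}s\le1/8$, induction on $j$ gives

$$\psi_j(s)\le d^js\exp\Big(\sum_{i<j}\psi_i(s)\Big)\le d^js\exp(4d^{j-1}s)\le2d^js.$$

Markov's inequality with $s=d^{1-j}/8$ bounds the tail by $e^{-\tau d/8+d/4}\le e^{-\tau d/16}$. Each vertex has $k$ choices of $j$ and sign. ∎

We also record two standard counts. There are at most $4^m$ rooted tree shapes on $m$ vertices, and each vertex of $\Gamma$ has at most $2n$ possible neighbours. Hence

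$$\mathbb E\,\#\{\text{trees in }\Gamma\text{ with }m\text{ vertices}\}\le(k+1)n(8d)^m.\tag{9}$$

A minimal connected graph with more than one cycle is a path with one extra edge at each end. The expected number of these on $m$ vertices is at most $(k+1)m^2(2d)^{m+1}/n$. So for $k,d\le L$, w.h.p.

$$\text{every connected subgraph with at most }\tfrac{L}{2\log(2d)}\text{ vertices has at most one cycle.}\tag{10}$$

## B Proof of Lemma 4.5

Let $H$ be the subgraph of $\Gamma$ induced by the vertices within distance $k$ of a hub. It contains every crossing counted by $N^{\rm hub}$.

**Step 1: w.h.p. every component of $H$ has at most one cycle.** Put $s=\lceil L/(100kd)\rceil$ and $r=(s-1)(4k+1)\le L/(20d)$. Suppose $H$ contains a geodesic $\pi$ of length $r$.

Take $s$ vertices of $\pi$ spaced $4k+1$ apart. For the $i$th, choose a hub within distance $k$, and let $B_i\subseteq H$ be the ball of radius $k$ around that hub. Since $\pi$ is a geodesic, the balls are disjoint and each contains at most $2k+1$ vertices of $\pi$. Join each chosen hub to $\pi$ by a shortest path. This gives a tree $T$ with $|T|\le6ks$ and $|T\cap B_i|\le4k$.

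For some $j$, the $i$th hub reaches more than $\tau d^j$ vertices of one layer by monotone paths of length $j$. Fix one path to each, and assign its endpoint to its last vertex in $T$. Some vertex of $T\cap B_i$ receives more than $\tau d^j/(4k)$ endpoints. That vertex is a $\tau/(4k)$-hub, witnessed by edges inside $B_i$ and outside $T$.

By (9), Lemma 4.4 and Proposition 4.3, such a tree with $s$ marked vertices exists with probability at most

$$2(k+1)n\Big[(16d)^{6k}\,k\,e^{-\tau d/(64k)}\Big]^s\le2(k+1)n\,e^{-1000kds}=o(1).$$

So w.h.p. every component has diameter less than $r$. If one had two cycles, a breadth-first tree and two further edges would give a connected subgraph with two cycles and at most $4r$ vertices. This contradicts (10).

**Step 2: nearby vertices share one budget.** Fix $\eta\in(0,1)$. Consider a connected subgraph $T$ with at most $4k$ vertices, and nonnegative integers $a_z$ for $z\in T\setminus V_0$ and $b_z$ for $z\in T\setminus V_k$. Call these data *realized* if the events

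$$\{T\subseteq\Gamma\},\qquad\{Z^-_{t(z)}(z)\ge a_z\},\qquad\{Z^+_{k-t(z)}(z)\ge b_z\}$$

are all witnessed by pairwise disjoint edge sets. Their *cost* is $\sum_z\theta_{t(z)}a_z+\sum_z\theta_{k-t(z)}b_z$. We claim that w.h.p. all realized data satisfy

$$\text{cost}\le(1+\eta)L\ \text{ if }T\text{ is a tree},\qquad \text{cost}\le\eta L\ \text{ otherwise}.\tag{11}$$

Fix a small $\zeta>0$. Convexity gives $\psi((1-\zeta)\theta_i)\le(1-\zeta)\theta_{i-1}$. So for $j\ge1$,

$$\psi_j((1-\zeta)\theta_j)\le\psi((1-\zeta)\theta_1)\le d(1+L/d)^{1-\zeta}\le2L^{1-\zeta/4}.$$

By Lemma 4.4, $\mathbb P\{Z_j^\pm(z)\ge a\}\le\exp(-(1-\zeta)\theta_ja+2L^{1-\zeta/4})$. Also $\sum_{a\ge0}e^{-\zeta\theta_ja}\le1+1/(\zeta\theta_k)$ for $j\le k$.

By Proposition 4.3, a given $T$ has realized data of cost above $c$ with probability at most

$$\mathbb P\{T\subseteq\Gamma\}\,e^{-(1-2\zeta)c}\Big[e^{2L^{1-\zeta/4}}\Big(1+\frac1{\zeta\theta_k}\Big)\Big]^{8k}.$$

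In the sparse range the last factor is $n^{o(1)}$, by (4). By (9), the probabilities $\mathbb P\{T\subseteq\Gamma\}$ sum to at most $n^{1+o(1)}$ over trees. If $T$ has a cycle, we may keep only a spanning tree and one further edge, and the sum is then at most $n^{o(1)}$. Choosing $\zeta$ with $(1-2\zeta)(1+\eta)>1$ proves (11).

The rest of the proof is deterministic.

**Step 3: splitting crossings at their apex.** By Step 1, we can orient $H$ so that each vertex has at most one outgoing edge. Call the head of that edge the *parent*. For $v\in H\cap V_t$, let $I(v)\subseteq V_0$ be the set of vertices whose $t$th ancestor is $v$. Let $O(v)\subseteq V_k$ be the set of vertices whose $(k-t)$th ancestor is $v$.

No vertex has two outgoing edges, so the edges of a crossing in $H$ all point towards one of its vertices, the *apex*. A crossing is determined by its endpoints and its apex. Thus, entrywise,

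$$N^{\rm hub}\le\sum_v\mathbf 1_{I(v)}\mathbf 1_{O(v)}^{\mathsf T}.\tag{12}$$

This way of splitting tree paths is familiar from Haagerup's inequality [Haa79].

For $v\in V_0$ the sets $O(v)$ are disjoint, and (11) with $T=\{v\}$ gives $|O(v)|\le2L/\theta_k\le4Ld^{k-1}$. These terms of (12) have total norm at most $2\sqrt{Ld^{k-1}}$, which is $o(d^kh_k)$ by (4). The same holds for $V_k$.

From now on $v$ ranges over vertices of layers $1,\dots,k-1$ with $I(v)$ and $O(v)$ nonempty. Define

$$\alpha_v=\theta_{t(v)}|I(v)|,\quad \beta_v=\theta_{k-t(v)}|O(v)|,\quad \alpha(w)=\sum_{v:\,w\in O(v)}\alpha_v,\quad \beta(u)=\sum_{v:\,u\in I(v)}\beta_v.$$

We claim that

$$\alpha(w)+\beta(u)\le(1+2\eta)L\quad\text{whenever }u\in I(v_*),\ w\in O(v_*)\text{ for some }v_*.\tag{13}$$

The vertices $v$ with $u\in I(v)$ lie on one increasing path of parents from $u$. Those with $w\in O(v)$ lie on one decreasing path of parents from $w$. Both paths contain $v_*$. Let $T$ be their union, together with the cycle of the component if it meets them and has length at most $2k$. Then $T$ is connected and $|T|\le4k$.

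We first bound how often a vertex is counted. Suppose $w'\in O(v)\cap O(v')$ for two vertices in the sum $\beta(u)$, with $t(v)<t(v')$. Parents then lead up from $v$ to $v'$ and down from $v'$ to $v$, so $T$ contains a cycle. Three such vertices cannot occur, since the middle one would have a parent in both adjacent layers. The same holds for $\alpha(w)$. Each counted vertex is therefore counted once if $T$ is a tree, and at most twice otherwise.

From each counted $w'\in V_k\setminus T$, follow parents to the first vertex $z$ of $T$. Let $b_z$ be the number of vertices assigned to $z$ in this way. If $w'$ was counted in $\beta_v$, then $t(z)\ge t(v)$, so its new weight $\theta_{k-t(z)}$ is at least its old weight. Define $a_z$ symmetrically from the vertices of $V_0\setminus T$ counted in $\alpha(w)$.

Every edge used here joins some $x\notin T$ to its parent. Such an edge determines both the direction of travel and the endpoint $z$. The witnesses are therefore disjoint from each other and from $T$, and the data are realized.

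Counted vertices lying in $T$ contribute at most $8k\theta_1=o(L)$. By (11), the left side of (13) is at most $\max\{(1+\eta)L,2\eta L\}+o(L)$. This proves (13).

**Step 4: summation.** Put $\alpha_v^*=\max_{w\in O(v)}\alpha(w)$ and $\beta_v^*=\max_{u\in I(v)}\beta(u)$. By (13), $\sqrt{\alpha_v^*\beta_v^*}\le(1+2\eta)L/2$.

The ratio $\theta_{j+1}/\theta_j$ increases with $j$, because $\theta_j$ decreases and $\log(1+x/d)/x$ is decreasing. Hence $\theta_t\theta_{k-t}\ge\theta_{\lfloor k/2\rfloor}\theta_{\lceil k/2\rceil}$. For unit vectors $x,y$ it follows that

$$\sum_v\big|\langle x,\mathbf 1_{I(v)}\rangle\langle y,\mathbf 1_{O(v)}\rangle\big|\le(1+2\eta)\,d^kh_k\sum_v\sqrt{\frac{\beta_v}{\beta_v^*}}\,\|x_{I(v)}\|_2\cdot\sqrt{\frac{\alpha_v}{\alpha_v^*}}\,\|y_{O(v)}\|_2.$$

The last sum is at most one by Cauchy–Schwarz, since

$$\sum_v\frac{\beta_v}{\beta_v^*}\|x_{I(v)}\|_2^2\le\sum_ux_u^2\sum_{v:\,u\in I(v)}\frac{\beta_v}{\beta(u)}\le1,$$

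and likewise for $y$. As $\eta$ was arbitrary, (12) gives the lemma. ∎

## C Proof of Lemma 4.6

On the event (10), two vertices are joined by at most two simple paths of length at most $2k$. Let $R_{uw}=1$ if some hub-free crossing joins $u$ to $w$, and $R_{uw}=0$ otherwise. Then $N^{\rm rest}\le2R$ on that event. Put $g_u=Z_k^+(u)$ and $g'_w=Z_k^-(w)$. We show that w.h.p.

$$Rg'\le17d^kg+16L\tau d^k\,\mathbf 1.\tag{14}$$

Fix $u\in V_0$. Let $\mathcal C$ consist of $u$ and the vertices reached from it by increasing paths. Condition on $\mathcal C$ and all forward edges out of it. The forward edges out of other vertices remain independent. For $z\in\mathcal C\cap V_t$ define

$$f(z)=\min\{Z^+_{k-t}(z),\ \tau d^{k-t}\}.$$

For $x\notin\mathcal C$, working down from layer $k$, let $f(x)$ be the maximum of $f$ over the forward neighbours of $x$, or zero if there are none.

Take $s=1/(8\tau d^{k-1})$. Apply (8) conditionally to $F=\psi_{t-1}(sf)$ on $V_t$, for $t=1,\dots,k$ in turn. With Lemma 4.4, this gives

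$$\mathbb E\exp\Big(s\sum_{u'\in V_0\setminus\{u\}}f(u')\Big)\le\exp\Big(\sum_{t=1}^k\sum_{z\in\mathcal C\cap V_t}\psi_t(sf(z))\Big)\le\exp\Big(2s\sum_{t=1}^kd^t\sum_{z\in\mathcal C\cap V_t}f(z)\Big).$$

By Markov's inequality, with probability at least $1-n^{-2}$,

$$\sum_{u'\ne u}f(u')\le2\sum_{t=1}^kd^t\sum_{z\in\mathcal C\cap V_t}f(z)+\frac{2L}s.$$

On (10), each inner sum is at most the number of crossings from $u$, which is at most $2g_u$. So w.h.p., for every $u$,

$$\sum_{u'\ne u}f(u')\le8d^kg_u+8L\tau d^k.\tag{15}$$

Now $(Rg')_u$ counts pairs $(w,u')$ with a hub-free crossing $\pi$ from $u$ to $w$ and a crossing $\pi'$ from $u'$ to $w$. At most $g_u$ pairs have $u'=u$.

Fix $u'\ne u$. Let $z$ be the first vertex of $\pi'$ in $\mathcal C$, and let $z'$ be its first vertex on $\pi$. Since $z'$ is reached from $z$ and is not a hub,

$$Z^+_{k-t(z')}(z')\le f(z)\le f(u').$$

The initial segments of $\pi$ and $\pi'$ form a simple path from $u$ to $u'$ with highest vertex $z'$. There are thus at most two choices of $z'$, and at most $2f(u')$ choices of $w$. With (15), this proves (14).

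By symmetry, the transposed form of (14) also holds w.h.p. Put $b=4\sqrt{L\tau d^k}$. Since $R\mathbf 1\le g$,

$$R(g'+b\mathbf 1)\le(17d^k+b)(g+b\mathbf 1),$$

and similarly for $R^{\mathsf T}$. Proposition 4.2(ii) gives $\|R\|\le17d^k+b$. ∎

## D Proof of Lemma 4.7

We use a nonempty set $D\subseteq[n]$ such that every $i\in D$ has at least $\rho n$ indices $j\in D$ with $|K_{ij}|\ge b/n$. Call these pairs *admissible*. For $J$, take $D=[n]$ and $\rho=b=1$.

If $\|K\|\ge\sigma$, take $b=\sigma/\sqrt2$ and $\rho=\sigma^2/4$. Since $\|K\|_F\ge\sigma$, at least $\sigma^2n^2/2$ entries satisfy $|K_{ij}|\ge b/n$. Repeatedly delete any index with fewer than $\rho n$ such entries left in its row. Each deletion removes fewer than $2\rho n$ of them, so a nonempty set $D$ remains.

It suffices to prove $\Delta_k\ge(1-o(1))(b\sqrt\rho)^kh_k$ in both cases.

**Step 1: generation sizes.** Fix $\delta\in(0,1/2)$ and a depth $1\le j\le k$. Define $x_0=1$ and

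$$x_j=(\tfrac12-\delta)L/\theta_j,\qquad x_i=de^{\theta_i}x_{i-1}\quad(2\le i\le j).$$

For constant $d$ and $j$, a similar optimization of generation sizes appears in [FR24].

Let $\Phi(x,\mu)=x\log(x/\mu)-x+\mu\ge0$ be the Poisson rate function. Since $\psi(\theta_i)=\theta_{i-1}$,

$$\Phi(x_i,dx_{i-1})=x_i\theta_i-x_{i-1}\theta_{i-1}\qquad(i\ge2).$$

In particular $x_1\theta_1\le x_j\theta_j$, so $x_1\le L$. Also $\sum_{i\ge2}\theta_i\le2\theta_2\le2\log(1+\log L)$, so (4) gives $x_1\ge(\frac12-\delta)L/(1+\log L)^3\ge d$. Hence $\Phi(x_1,d)\le x_1\theta_1$, and the sum telescopes:

$$\sum_{i=1}^j\Phi(x_i,dx_{i-1})\le(\tfrac12-\delta)L.\tag{16}$$

Put $m_i=\lceil\rho^ix_i\rceil=n^{o(1)}$ and $n'=\lfloor\rho n-n^{1-\delta/2}\rfloor$. Consider a branching process with $\mathrm{Bin}(n',p)$ offspring. If generation $i-1$ has size $m_{i-1}$, then by Stirling's formula generation $i$ has size $m_i$ with probability

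$$\exp\big(-\Phi(m_i,n'pm_{i-1})-O(\log m_i)\big).$$

The partial derivatives of $\Phi$ are $\log(x/\mu)$ and $1-x/\mu$. For $i\ge2$, both are $O(\log L)$ between $(m_i,n'pm_{i-1})$ and $\rho^i(x_i,dx_{i-1})$, and these points are at distance $O(d)$. For $i=1$, the first derivative is $O(\log L)$, the second is $O(L)$, and $\mu$ changes by only $O(dn^{-\delta/2})$. As $\Phi$ is homogeneous of degree one,

$$\Phi(m_i,n'pm_{i-1})\le\rho^i\,\Phi(x_i,dx_{i-1})+O(d\log L).$$

All errors sum to $o(L)$ in the sparse range. By (16), the generation sizes are $m_1,\dots,m_j$ with probability at least $n^{-1/2+\delta-o(1)}$.

**Step 2: finding two such trees at one root.** Perform $\lfloor n^{1-\delta}\rfloor$ trials. Each starts from an unused vertex of $D$ in layer $\lfloor k/2\rfloor$. It grows one tree backwards to $V_0$ and one forwards to $V_k$, breadth first. Each explored vertex tests, one at a time, exactly $n'$ admissible pairs leading to unused vertices. Roots and discovered vertices are marked as used. A trial stops and fails as soon as a generation exceeds the size prescribed in Step 1 or ends short of it.

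Each trial uses $n^{o(1)}$ vertices, so enough unused vertices are always available. No pair is tested twice. The trials therefore succeed independently, each with probability at least $n^{-1+2\delta-o(1)}$. W.h.p. at least $n^{\delta/2}$ of them succeed.

The expected number of vertices within distance $k$ of a cycle of length at most $2k$ is at most $\sum_{m\le3k}(k+1)m(2d)^m=n^{o(1)}$. So w.h.p. some successful root is not such a vertex.

**Step 3: the norm.** Let $I\subseteq V_0$ and $O\subseteq V_k$ be the last generations of the two trees at this root. Then

$$\sqrt{|I||O|}\ge(1-2\delta)\rho^{k/2}d^kh_k.$$

Each pair in $I\times O$ is joined by exactly one crossing, since a second would create a short cycle near the root. All these crossings pass through the root. The $I\times O$ block of $K_1\cdots K_k$ therefore has rank one, with entries of absolute value at least $(b/d)^k$. The entries of $K^k$ are at most $1/n$ in absolute value. Thus

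$$\Delta_k\ge\Big(\frac{b^k}{d^k}-\frac1n\Big)\sqrt{|I||O|}\ge(1-2\delta-o(1))(b\sqrt\rho)^kh_k.$$

Since $\delta$ was arbitrary, the lemma follows. ∎
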